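# Beyond Quadratic Worst Cases: Exact Linear Rates of Standard and Moderately Over-Relaxed Plug-and-Play ADMM for Strongly Convex Data Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study plug-and-play ADMM with a relaxation parameter β in the data-fidelity step, for a strongly convex data term and a denoiser with Lipschitz residual. For β = 1, and for an explicit range of β > 1, we determine the exact dimension-free worst-case linear rate whenever it is below one. It is either the rate of quadratic data terms or the root of an explicit algebraic equation. In the second case it is strictly slower than the quadratic rate. For β ≤ 1 we give a necessary and sufficient condition for the quadratic rate to be the worst case. For the remaining parameters we give upper and lower bounds.**

***Index Terms*—Plug-and-play (PnP), ADMM, relaxation, worst-case rate, Zames–Falb multipliers.**

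## I. Introduction

Deblurring estimates an image $x$ from a noisy observation $y$ of $Hx$, where $H$ is a blur operator. Plug-and-play ADMM [2] alternates a proximal step on a data term $f$, such as $\frac12\|Hx-y\|^2$, with a denoiser $D$.

Let $f$ be $\psi$-strongly convex, let $I-D$ be $\epsilon$-Lipschitz, and let $\alpha$ be the step size. Ryu *et al.* [3] obtained the contraction factor

$$\frac{1+\epsilon+\epsilon\alpha\psi+2\epsilon^2\alpha\psi}{1+\alpha\psi+2\epsilon\alpha\psi}.\tag{1}$$

Their theorem still underlies recent analyses of score-based and flow-based denoisers [4], [5]. Xing, Katkovnik and Egiazarian [1] relaxed the data step by a parameter $\beta$ and stated a factor for the resulting method, R-PnP-ADMM, that reduces to (1) at $\beta=1$. Other guarantees require a proximal denoiser [6]. Tight one-step factors for Douglas–Rachford splitting of monotone operators are given in [7], [8], and relaxed resolvents are studied in [9].

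A one-step factor, even a tight one, need not be the rate of the iteration. We determine that rate, under the assumptions above and for the update order of [1].

The contributions are as follows:

1) We find the exact worst-case rate in the convergent regime for $\beta=1$ and for an explicit range of $\beta>1$. It can be strictly below the best one-step factor and strictly above the rate of all quadratic data terms.
2) For $\beta\le1$, we characterize when the quadratic rate is the worst case.
3) For all $\beta\in(0,2]$, we prove two-sided bounds. In an explicit parameter range we also identify the best $\beta$.

Our upper bounds use Zames–Falb multipliers [10] in the exponentially weighted form of [11], [12]. Our lower bounds use convex interpolation [13]. Worst-case trajectories for quadratic constraints appear in [14], and planar cycles in [15]. The closest work in method is that of Pokutta and Stellato [16], who describe the exact rate of Nesterov's method through measures on a circle and planar spirals. To our knowledge, the rates below and the matching multipliers and trajectories are new.

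## II. Method

### A. R-PnP-ADMM framework

For $\alpha>0$ and $\beta\in(0,2]$, put $P=(1-\beta)I+\beta\,\mathrm{Prox}_{\alpha f}$ and $R=I-D$. The algorithm of [1] is

$$x^k=P(z^{k-1}-u^{k-1}),\qquad z^k=D(x^k+u^{k-1}),\qquad u^k=u^{k-1}+x^k-z^k .$$

### B. Fixed-point form

The denoiser input $w_k=x^{k+1}+u^k$ satisfies

$$w_{k+1}=T(w_k):=r_k+P(w_k-2r_k),\qquad r_k=R(w_k).\tag{2}$$

The variables $x,z,u$ are Lipschitz functions of these iterates, so it suffices to study (2).

## III. Analysis

### A. Convergence analysis

**Assumption 1.** *$f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\psi$-strongly convex, with $\psi>0$.*

**Assumption 2.** *$R=I-D$ is $\epsilon$-Lipschitz, with $\epsilon>0$.*

The *worst-case rate* $\delta$ is the infimum of the $\rho>0$ for which some constant $C$ gives

$$\|w_k-w^*\|\le C\rho^k\|w_0-w^*\|\tag{3}$$

for all $k$, all $n$, all admissible $f$ and $D$, all $w_0$, and all fixed points $w^*$. Define

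$$a=1-\beta,\qquad d=\frac{\beta}{1+\alpha\psi},\qquad b=a+d<1,$$

$$m_p=1-2p,\qquad \varphi(p)=|p|+\epsilon|m_p|,\qquad \rho_0=\max\{\varphi(a),\varphi(b)\}.$$

Lemma III.2 shows that $\rho_0$ is the worst-case rate over quadratic $f$. For $s\in\mathbb C$ let

$$A_p(s)=|s-p|^2-\epsilon^2m_p^2,\qquad B(s)=(s-a)(\bar s-b)-\epsilon^2m_am_b .$$

For $b>0$ and $\rho\in[\rho_0,1]$, put $\ell_p=\frac12\big(\sqrt{A_p(\rho)}+\sqrt{A_p(-\rho)}\big)$, $\ell=\ell_a\ell_b$, and

$$\Gamma(\rho)=B(\rho)+\sqrt{A_a(\rho)A_b(\rho)}-(1-\rho)\Big(b-\frac{\ell}{\rho}\Big)\Big(1+\frac{a\rho^2}{\ell}\Big).\tag{4}$$

When $a=0$, the quotient $a/\ell$ is read as $0$.

**Theorem III.1 (Worst-case rate of R-PnP-ADMM).** *Under Assumptions 1 and 2, $\delta\ge\rho_0$. Suppose that $\rho_0<1$. Then $T$ has a unique fixed point, and the following hold.*

*(a) For every $\beta\in(0,2]$,*

$$\delta\le\max\Big\{\rho_0,\frac{1+\epsilon}{1+2\epsilon}\Big\}<1 .$$

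*(b) Let $\beta=1$, or let $\beta>1$ and $\varphi(a)\le\varphi(b)$. If $\Gamma(\rho_0)\ge0$, then $\delta=\rho_0$. Otherwise $\Gamma$ has exactly one zero in $(\rho_0,1)$, and $\delta$ equals this zero. In both cases (3) holds with $\rho=\delta$.*

*(c) Let $\beta\le1$, and write $\{a,b\}=\{p,q\}$ with $\varphi(p)=\rho_0$. Then $\delta=\rho_0$ if and only if*

$$(1-\rho_0)\Big(d-\sqrt{pA_q(\rho_0)/\rho_0}\Big)\le B(\rho_0).\tag{5}$$

*Moreover, every zero of $\Gamma$ in $(\rho_0,1)$ is a lower bound for $\delta$.*

*All statements remain valid if $f$ is also required to be differentiable, as in [1].*

We do not use the factor stated in [1, Eq. (16)], which cannot hold for all $\beta\in(0,2]$. At $\beta=3/2$ and $\alpha\psi=1$ it tends to $0.15$ as $\epsilon\to0$, whereas $D=I$ and $f=\frac\psi2\|\cdot\|^2$ give the rate $0.25$.

### B. Reduction and quadratic data terms

Write $f=\frac\psi2\|\cdot\|^2+f_0$ and $g=\alpha\beta d\,f_0(\cdot/\beta)$. The optimality condition of the proximal step gives

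$$Pv=av+\mathrm{Prox}_g(dv),$$

and every proper closed convex $g$ arises in this way. Set

$$G_k=w_{k+1}-aw_k-m_ar_k,\qquad X_k=bw_k+m_br_k-w_{k+1}.\tag{6}$$

Since $G_k+X_k=d(w_k-2r_k)$, iteration (2) is equivalent to $r_k=R(w_k)$ and $X_k\in\partial g(G_k)$.

The frequency-domain form of (6), for $w,r\in\mathbb C$, is

$$G=(s-a)w-m_ar,\qquad X=(b-s)w+m_br .$$

From $m_b(s-a)-m_a(s-b)=d(1-2s)$ we obtain

$$d(1-2s)w=m_aX+m_bG,\qquad d(1-2s)r=(s-a)X+(s-b)G,\tag{7}$$

$$Q:=A_a|X|^2+A_b|G|^2+2\,\mathrm{Re}(\bar GBX)=d^2|1-2s|^2\big(|r|^2-\epsilon^2|w|^2\big),\tag{8}$$

$$|B|^2-A_aA_b=\epsilon^2d^2|1-2s|^2.\tag{9}$$

We write $s=\rho t$ with $|t|=1$. For $\rho\ge\rho_0$ and $p\in\{a,b\}$, the function $A_p$ is nonnegative and affine in $\mathrm{Re}\,t$, and $A_p(-\rho)=A_p(\rho)+4p\rho$. Also $B(\rho)\ge0$. Both $A_p$ and $B(\rho)$ are positive if $\rho>\rho_0$.

We use two more facts. First, $|a|<\rho_0$: either $\varphi(a)>|a|$, or $a=\frac12<b$. Second, $a<0$ and $\varphi(a)\le\varphi(b)$ imply $b\ge|a|$, because $\varphi(b)\le(1+2\epsilon)|b|+\epsilon$.

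**Lemma III.2.** *The worst-case rate over quadratic $f$ is $\rho_0$. If $\rho_0<1$, then $T$ has a unique fixed point for every admissible $f$ and $D$.*

*Proof.* Scalar quadratics give $P=pI$ for every $p\in(a,b]$. With $R=\pm\epsilon I$, one of the two signs gives the rate $\varphi(p)$.

Conversely, let $f$ be quadratic and $\rho>\rho_0$. The linear part of $P$ is symmetric with eigenvalues $p_i\in[a,b]$, and $\varphi(p_i)<\rho$ by convexity of $\varphi$. In its eigenbasis, differences of two trajectories satisfy

$$|\Delta w_i^+|^2\le\rho\big(|p_i||\Delta w_i|^2+(\rho-|p_i|)|\Delta r_i|^2/\epsilon^2\big)$$

by the Cauchy–Schwarz inequality. Divide by $\rho-|p_i|$ and sum over $i$. This shows that $T$ is $\rho$-Lipschitz in the norm with weights $1/(\rho-|p_i|)$, which lie in $[1/\rho,\,1/(\rho-\rho_0)]$.

For general $f$, the map $I-P$ is the gradient of a $(1-b)$-strongly convex, $(1-a)$-smooth function. Hence $W(r)=2r+(I-P)^{-1}(-r)$ is the gradient of a function with curvature between $m_b/(1-b)$ and $m_a/(1-a)$. If $\rho_0<1$, both numbers have modulus below $1/\epsilon$, so $R\circ W$ is a contraction. The fixed points of $T$ are exactly the points $W(r)$ with $r=R(W(r))$. ∎

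### C. Upper bounds

**Lemma III.3.** *Let $\rho_0\le\rho<1$ and $\Pi(s)=\lambda_0-\lambda_1s-\lambda_2\bar s$, where $\lambda_1\ge\lambda_2\ge0$ and $\lambda_0\ge\lambda_1+\rho^2\lambda_2$. If*

$$|B-\Pi|^2\le A_aA_b\quad\text{on }|s|=\rho,$$

*then (3) holds with this $\rho$.*

*Proof. Step 1: a frequency inequality.* By (9), $\Pi\not\equiv0$. By the intermediate value theorem, $\lambda+\rho^2\lambda_1\lambda_2/\lambda=\lambda_0$ has a positive solution $\lambda\ge\lambda_1$. With $\kappa=\lambda_1/\lambda$ and $\nu=\lambda_2/\lambda$,

$$\Pi=\lambda(1-\kappa s)(1-\nu\bar s),\qquad 0\le\nu\le\kappa\le1 .$$

Consider the Hermitian form

$$M(w,r)=|\Pi|^2\big(|r|^2/\epsilon^2-|w|^2\big)-2\,\mathrm{Re}(\bar G\Pi X).$$

Its diagonal entries are

$$2\,\mathrm{Re}\big(\Pi(\bar s-a)(s-b)\big)-|\Pi|^2\qquad\text{and}\qquad|\Pi|^2/\epsilon^2+2m_am_b\,\mathrm{Re}\,\Pi .$$

Its off-diagonal entry is $-\Pi m_b(\bar s-a)-\bar\Pi m_a(\bar s-b)$. Expanding and using (9),

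$$\det M=\frac{|\Pi|^2}{\epsilon^2}\big(A_aA_b-|B-\Pi|^2\big)\ge0 .$$

Choose a nonzero $p\in\{a,b\}$. Then $M(m_p,s-p)=|\Pi|^2A_p/\epsilon^2$ is positive except at no more than one point of the circle. By continuity, $M$ is positive semidefinite on the whole circle.

*Step 2: the time domain.* Put $\gamma=\kappa\rho^2$ and $c_j=(\kappa-\nu)\nu^{j-1}\rho^{2j}$ for $j\ge1$. Then $c_j\ge0$ and $\sum_jc_j\rho^{-2j}\le1$. On the circle,

$$|1-\kappa s|=|1-\gamma/s|,\qquad \frac{1-\kappa\bar s}{1-\nu\bar s}=1-\sum_{j\ge1}c_js^{-j}.$$

Take any sequences $w_k,r_k$ that vanish for $k<0$ and are square summable with weights $\rho^{-2k}$. Define $G_k,X_k$ by (6) for all $k\in\mathbb Z$, and put $\tilde G_k=G_k-\sum_jc_jG_{k-j}$. Dividing $M\ge0$ by $\lambda|1-\nu s|^2$ and applying Parseval's identity gives

$$\sum_{k\ge-1}\rho^{-2k}\Big[\frac{\lambda}{\epsilon^2}S_k+2\langle\tilde G_k,X_k\rangle\Big]\le0,\tag{10}$$

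where $S_k=\epsilon^2\|w_k-\gamma w_{k-1}\|^2-\|r_k-\gamma r_{k-1}\|^2$.

*Step 3: a truncated trajectory.* Translate the variables and subtract an affine function from $g$, so that $w,r,G,X$ vanish at the fixed point and $g\ge g(0)=0$.

Fix $N$, and keep the true values $w_0,\dots,w_{N+1}$ and $r_0,\dots,r_N$. For $k>N$, set $r_k=\gamma r_{k-1}$ and choose $w_{k+1}$ so that $\tilde G_k=0$. The tails of $r$ and $G$ are then $O(\gamma^k)$. Since $\max\{\gamma,|a|\}<\rho$, (6) shows that the extended sequences are admissible in (10).

We bound the terms of (10) from below.

- Since $G_{-1}=w_0=-X_{-1}$, the term $k=-1$ equals $-2\rho^2\|w_0\|^2$.
- For $0\le k\le N$, let $L_k=\epsilon^2\|w_k\|^2-\|r_k\|^2\ge0$, and let $L_{-1}=0$. The identity
$$\|x-\gamma y\|^2=\gamma\|x-y\|^2+(1-\gamma)(\|x\|^2-\gamma\|y\|^2)$$
and Assumption 2 give $S_k\ge(1-\gamma)(L_k-\gamma L_{k-1})$. As $\gamma\le\rho^2$, it follows that $\sum_{k\le N}\rho^{-2k}S_k\ge0$.
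- For $0\le k\le N$, the subgradient inequality at $G_k$, tested against the points $G_{k-j}$ and $0$, gives
$$\langle\tilde G_k,X_k\rangle\ge g(G_k)-\sum_{j=1}^kc_jg(G_{k-j})-c_{k+1}\langle w_0,X_k\rangle .$$
The terms containing $g$ have a nonnegative weighted sum, because $\sum_jc_j\rho^{-2j}\le1$.
- For $k>N$, the bracket in (10) equals $\lambda\|w_k-\gamma w_{k-1}\|^2$.

Let $W_N=\max_{k\le N}\rho^{-k}\|w_k\|$. Since $I-\mathrm{Prox}_g$ is nonexpansive, $\|X_k\|\le d(1+2\epsilon)\|w_k\|$ for $0\le k\le N$. Keeping only $k=N+1$ from the tail of (10), we get

$$\rho^{-2(N+1)}\|w_{N+1}-\gamma w_N\|^2\le C_1\|w_0\|W_N,\qquad C_1=\frac{2+2d(1+2\epsilon)}{\lambda}.$$

If $W_{N+1}>W_N$, this yields $W_{N+1}\le\rho W_{N+1}+\sqrt{C_1\|w_0\|W_{N+1}}$. Hence (3) holds with $C=\max\{1,C_1/(1-\rho)^2\}$. ∎

We record a special case. Let $\{p,q\}=\{a,b\}$ with $p\ge0$ and $\varphi(p)=\rho=\rho_0$, so that $A_p=p\rho|1-t|^2$. For $\Pi=B(\rho)+\sigma(\rho-s)$ we have

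$$B-\Pi=\rho(1-t)(b-\sigma-a\bar t).$$

After cancelling $|1-t|^2$, the inequality in Lemma III.3 is affine in $\mathrm{Re}\,t$, so it suffices to check $t=\pm1$. Therefore $\delta=\rho_0$ if some $\sigma\ge0$ satisfies

$$(1-\rho)\sigma\le B(\rho),\qquad \rho(d-\sigma)^2\le pA_q(\rho),\qquad \rho(a+b-\sigma)^2\le pA_q(-\rho).\tag{11}$$

Here $pA_q(-\rho)=pA_q(\rho)+4ab\rho$.

### D. Lower bounds

**Lemma III.4.** *Let $w_k,r_k$, $k\ge0$, lie in a real Hilbert space, with $\|w_k\|=\rho^k\|w_0\|\ne0$, and define $G_k,X_k$ by (6). Suppose that there are numbers $F_k$ such that, for all $j,k$,*

$$\|r_k\|\le\epsilon\|w_k\|,\qquad\|r_j-r_k\|\le\epsilon\|w_j-w_k\|,\tag{12}$$

$$0\le F_k\le\langle G_k,X_k\rangle,\qquad F_j\ge F_k+\langle G_k,X_j-X_k\rangle.\tag{13}$$

*Then $\delta\ge\rho$, even if $f$ is required to be differentiable.*

*Proof.* Fix $N$ and work in the finite-dimensional span of the $w_k,r_k$ with $k\le N$.

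Kirszbraun's theorem [17] states that a Lipschitz map on a subset of a Euclidean space extends to the whole space with the same constant. By (12), it gives an $\epsilon$-Lipschitz $R$ with $R(0)=0$ and $R(w_k)=r_k$.

Define

$$\Phi(x)=\max\Big\{0,\ \max_{k<N}\big(F_k+\langle G_k,x-X_k\rangle\big)\Big\}.$$

By (13), $0\in\partial\Phi(0)$ and $G_k\in\partial\Phi(X_k)$ for $k<N$. With $g=\Phi^*$, iteration (2) fixes $0$ and generates $w_0,\dots,w_N$. Since $N$ is arbitrary, (3) fails for every rate below $\rho$.

For differentiable $f$, take $g=(\Phi+\frac\tau2\|\cdot\|^2)^*$. The origin remains fixed, and the first $N$ iterates converge to the ones above as $\tau\downarrow0$. ∎

We next explain the origin of $\Gamma$. Let $b>0$ and $\rho\ge\rho_0$. The definition of $\ell_p$ gives

$$A_p(s)=|\ell_p-p\rho t/\ell_p|^2,\qquad \ell_p^2\ge|p|\rho .$$

Put

$$\xi=\frac{b\rho}{\ell_b^2},\qquad \eta=-\frac{a\rho}{\ell_a^2},\qquad \nu=-\frac{a\rho}{\ell},\qquad\lambda=b-\frac\ell\rho,$$

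with $\eta=\nu=0$ if $a=0$, and let $E=\ell(\xi-t)(1+\eta\bar t)$. Then, on the circle,

$$|E|^2=A_aA_b,\qquad B-E=\Gamma(\rho)+\lambda(1-s)(1-\nu\bar s).\tag{14}$$

To check the second identity, compare the coefficients of $t$ and $\bar t$, and then evaluate at $t=1$, where $E=-\sqrt{A_a(\rho)A_b(\rho)}$.

If $a\ge0$, then $\nu\le0$. If $a\le0$ and $b\ge|a|$, then $0\le\nu\le1$. In both cases (4) shows that $\lambda>0$ at every zero of $\Gamma$ in $(\rho_0,1)$.

**Lemma III.5.** *Assume that $a\ge0$, or that $a<0$ and $\varphi(a)\le\varphi(b)$. If $\Gamma(\rho)=0$ with $\rho_0<\rho<1$, then $\delta\ge\rho$.*

*Proof. Step 1: two power series.* We have $0<\xi<1$ and $|\eta|<1$. We claim that

$$h_1(t)=\frac{t(1-\nu\rho t)}{(1-\rho t)(1-\xi t)(1+\eta t)},\qquad h_2(t)=h_1(t)\,\frac{1-\nu\rho t}{1-\rho t}$$

have nonnegative Taylor coefficients. The factor $(1-\nu\rho t)/(1-\rho t)$ has this property because $\nu\le1$. The factor $1/((1-\xi t)(1+\eta t))$ has it whenever $\eta\le\xi$, which is clear for $a\ge0$.

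For $a<0$,

$$\Big(\frac{1-\xi}{1+\xi}\Big)^2=\frac{A_b(\rho)}{A_b(\rho)+4b\rho},\qquad \Big(\frac{1-\eta}{1+\eta}\Big)^2=\frac{A_a(-\rho)}{A_a(-\rho)+4|a|\rho}.$$

Thus $\eta\le\xi$ is equivalent to $bA_a(-\rho)-|a|A_b(\rho)\ge0$. The left side equals $(b-|a|)\rho^2$ plus a constant. It is nonnegative at $\rho_0$, where $A_b(\rho_0)=0$, and hence at $\rho$. This proves the claim.

*Step 2: the trajectory.* Let $\Pi=B-E=\lambda(1-s)(1-\nu\bar s)$. Define $Y>0$ on the circle by

$$A_aY^2=\frac{1}{\lambda^2\ell\,|1-\rho t|^4|1-\xi t|^2|1+\eta t|^2},$$

and set $G=A_a\Pi Y$, $X=\bar\Pi EY$ and $Z=\bar\Pi E$. Since $\xi-t=-t(1-\xi\bar t)$,

$$A_aY^2Z=-\frac{h_1(t)}{\lambda|1-s|^2},\qquad \bar GX=-h_2(t).\tag{15}$$

Define $w,r$ by (7) for $s\ne\frac12$. Substituting $B=E+\Pi$ and $A_aA_b=|E|^2$ in (8) gives

$$Q=2A_aY^2\,\mathrm{Re}Z\,\big(2\,\mathrm{Re}Z+|\Pi|^2\big).$$

By (9), the last factor is $|B|^2-|E|^2=\epsilon^2d^2|1-2s|^2$. Hence (8) and (15) yield

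$$\epsilon^2|w|^2-|r|^2=\frac{2\epsilon^2}{\lambda}\,\frac{\mathrm{Re}\,h_1(t)}{|1-s|^2}.\tag{16}$$

The functions $w,r$ are bounded, even if $\rho=\frac12$. Indeed, (16) gives $|r|\le\epsilon|w|+\text{const}$, while $(\rho-|a|)|w|\le|G|+|m_a||r|$ and $\rho-|a|>\epsilon|m_a|$.

Regard the complex $L^2$ space of the circle, with normalized arc length, as a real Hilbert space. Take $w_k=s^kw$ and $r_k=s^kr$. Then $G_k=s^kG$, $X_k=s^kX$, and $\|w_k\|=\rho^k\|w\|$.

*Step 3: the constraints.* By (15), $\langle G_k,X_j\rangle$ equals $-\rho^{j+k}$ times the coefficient of $t^{k-j}$ in $h_2$. It is zero for $j\ge k$ and nonpositive for $j<k$. So (13) holds with $F_k=0$.

For $j>k$, (16) shows that $\epsilon^2\|w_j-w_k\|^2-\|r_j-r_k\|^2$ is a positive multiple of the mean of

$$|1+s+\dots+s^{j-k-1}|^2\,\mathrm{Re}\,h_1(t).$$

Both factors have nonnegative Fourier coefficients, so this mean is nonnegative. The same argument with the full series $1/(1-s)$ gives $\|r_k\|<\epsilon\|w_k\|$, and in particular $w\neq0$. Thus (12) holds, and Lemma III.4 applies. ∎

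In this construction $\Phi^*$ is the indicator function of a polytope. The worst case is therefore $\frac\psi2\|x\|^2$ with a polytope constraint.

**Lemma III.6.** *If $\beta\le1$, $\rho_0<1$ and (5) fails, then $\delta>\rho_0$.*

*Proof.* Failure of (5) means that

$$\omega:=d-\frac{B(\rho_0)}{1-\rho_0}>\sqrt{pA_q(\rho_0)/\rho_0}.$$

Hence some $\tau>0$ satisfies $p\rho_0+A_q(\rho_0)\tau^2-2\rho_0\omega\tau<0$. Choose $c\in(0,\tau(1-\rho_0))$ so small that $\mu_0=(\tau\rho_0+c)/(1-\rho_0)$ satisfies

$$J:=p\rho_0+A_q(\rho_0)\tau^2+2B(\rho_0)\mu_0-2d\rho_0\tau<0 .$$

For small $\theta>0$ put

$$\rho=\rho_0+\theta^3,\qquad s=\rho e^{i\theta},\qquad \mu=\frac{\tau\rho+c}{1-\rho},\qquad\chi=\mu\theta^2-i\tau\theta .$$

Take $(G,X)=(1,\chi)$ if $p=b$, and $(G,X)=(\bar\chi,1)$ if $p=a$. In both cases $\bar GX=\chi$.

We have $A_p(s)=p\rho_0\theta^2+O(\theta^3)$ and $B(s)=B(\rho_0)-id\rho_0\theta+O(\theta^2)$. Therefore

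$$Q=A_p+A_q|\chi|^2+2\,\mathrm{Re}(B\chi)=J\theta^2+O(\theta^3)<0 .$$

By (8), the numbers $w,r$ defined by (7) satisfy $|r|<\epsilon|w|$. So $w_k=s^kw$ and $r_k=s^kr$, viewed in $\mathbb C=\mathbb R^2$, satisfy (12).

Take $F_k=c\theta^2\rho^{2k}$. The first part of (13) holds because $c\le\mu$. The second part follows from

$$\mathrm{Re}\big(\chi(\bar s^{\,l}-\rho^{2l})\big)\le c\theta^2(1-\rho^{2l})\le\mathrm{Re}\big(\chi(1-s^l)\big),\qquad l\ge1 ,$$

which we now verify.

The right side is at least $\theta^2[\mu(1-\rho^l)-\tau l\rho^l]$. This is at least $c\theta^2$, since $(1-\rho^l)/(1-\rho)\ge\max\{1,l\rho^{l-1}\}$.

The left side divided by $\theta^2$ is $\mu\rho^l(\cos l\theta-\rho^l)-\tau\rho^l\sin(l\theta)/\theta$. As $\theta\to0$, it converges uniformly in $l$, by geometric decay, to

$$\mu_0\rho_0^l(1-\rho_0^l)-\tau l\rho_0^l\le l\rho_0^l(\tau\rho_0+c-\tau)\le0 .$$

Since $c(1-\rho^{2l})\ge c(1-\rho^2)$ is bounded away from zero, the left inequality holds for all $l$ once $\theta$ is small. Lemma III.4 gives $\delta\ge\rho>\rho_0$. ∎

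### E. Proof of Theorem III.1

Lemma III.2 gives $\delta\ge\rho_0$ and the fixed point. All lower bounds above hold for differentiable $f$, which proves the last sentence of the theorem.

*Part (a).* Let $\rho$ be the stated maximum. Decreasing $\psi$ enlarges the class of data terms and increases $b$. We may therefore assume that $b=(\rho+\epsilon)/(1+2\epsilon)\in(\frac12,1)$. Then $\varphi(b)=\rho=\rho_0$ and $b\ge|a|$. Direct substitution gives

$$B(\rho)=\epsilon d(2\rho-1)\ge(1-\rho)d.\tag{17}$$

Take $p=b$ and $\sigma=b-|a|\in[0,d]$ in (11). The first condition follows from (17). Of the other two, one has left side zero. The remaining one has left side $4a^2\rho$ and right side at least $4|a|b\rho$. So (11) holds.

*Part (b).* Here $a\le0$, $b\ge|a|$ and $0\le\nu\le1$. By (14), $\Pi=B-E$ satisfies Lemma III.3 at every $\rho<1$ for which $\Gamma(\rho)\ge0$ and $\lambda\ge0$.

Suppose that $\Gamma(\rho_0)<0$. Since $\Gamma$ is continuous and $\Gamma(1)>0$, it has a zero in $(\rho_0,1)$. At any such zero $\lambda>0$, so Lemmas III.3 and III.5 show that the zero equals $\delta$. In particular, it is unique.

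Suppose that $\Gamma(\rho_0)\ge0$, and put $\rho=\rho_0$. Only the case $\lambda<0$ remains. In that case $\varphi(b)=\rho$, since otherwise $a=0$, $\rho=\epsilon$, $\ell=0$ and $\lambda=b>0$. Thus $\ell_b=\sqrt{b\rho}$, and $\lambda<0$ means $\ell_a>\sqrt{b\rho}\ge\sqrt{|a|\rho}$. The function $x+|a|\rho/x$ increases for $x\ge\sqrt{|a|\rho}$, so

$$\sqrt{A_a(\rho)}=\ell_a+|a|\rho/\ell_a\ge d\sqrt{\rho/b}.$$

Since $(a+b)^2=d^2+4ab$, (11) holds with $p=b$ and $\sigma=0$.

*Part (c).* If (5) holds, take $\sigma=\max\{0,\,d-\sqrt{pA_q(\rho_0)/\rho_0}\}$. The first two conditions in (11) are immediate. The third follows from

$$(a+b-\sigma)^2=(d-\sigma)^2+4a(b-\sigma)\le(d-\sigma)^2+4ab .$$

Lemma III.6 proves the converse, and Lemma III.5 proves the statement on zeros. ∎

### F. Analysis of hyperparameters

**Corollary III.7.** *Let $\rho^\circ=(1+\epsilon)/(1+2\alpha\psi)$, and assume that $\max\{\epsilon,1/\sqrt2\}\le\rho^\circ<1$. Then the minimum of $\delta$ over $\beta\in(0,2]$ is $\rho^\circ$. It is attained only at*

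$$\beta^\circ=\frac{2(1+\epsilon)(1+\alpha\psi)}{(1+2\epsilon)(1+2\alpha\psi)} .$$

*Proof.* Write $\rho=\rho^\circ$. At $\beta^\circ$,

$$a=-\frac{\rho-\epsilon}{1+2\epsilon}\le0,\qquad b=\frac{\rho+\epsilon}{1+2\epsilon}>\frac12,\qquad\varphi(a)=\varphi(b)=\rho .$$

Increasing $\beta$ increases $\varphi(a)$, and decreasing $\beta$ increases $\varphi(b)$. So every other $\beta$ has $\delta\ge\rho_0>\rho$.

At $\beta^\circ$ we have $\ell=\rho\sqrt{|a|b}$, $\nu=\sqrt{|a|/b}$ and $\epsilon d=\rho b(1-\nu^2)$. The identity in (17) then gives

$$\Gamma(\rho)=b(1-\nu)\big[(2+\nu)\rho^2-1\big]\ge0 .$$

Theorem III.1(b) applies. ∎

## IV. Evaluation

**Comparison of rates.** Let $\beta=1$ and $\alpha\psi=1$. Then $\rho_0=\max\{\frac12,\epsilon\}$ and $\Gamma(\rho)=\rho^2-\frac12+\frac12\sqrt{\rho^2-\epsilon^2}$. Theorem III.1(b) gives

$$\delta=\sqrt{\frac{5-\sqrt{9-16\epsilon^2}}{8}}\quad\text{for }0<\epsilon<\tfrac1{\sqrt2},\qquad\delta=\epsilon\quad\text{for }\tfrac1{\sqrt2}\le\epsilon<1 .$$

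For these parameters, the best Euclidean one-step factor is $\frac12\sqrt{1+4\epsilon^2}$. Indeed, $T(w)=\frac14\big(w+2r+U(w-2r)\big)$ with $U$ nonexpansive, so the parallelogram law gives this bound. It is attained when $R$ is $\epsilon$ times a quarter turn and $U$ is a suitable reflection.

| $\epsilon$ | Factor (1), from [1], [3] | Best one-step factor | **Exact rate $\delta$** | Quadratic rate $\rho_0$ |
|---|---|---|---|---|
| 0.25 | 0.650 | 0.559 | **0.521** | 0.500 |
| 0.50 | 0.833 | 0.707 | **0.588** | 0.500 |
| 0.60 | 0.913 | 0.781 | **0.632** | 0.600 |
| 0.90 | 1.163 | 1.030 | **0.900** | 0.900 |

TABLE I: Rates for $\beta=1$ and $\alpha\psi=1$.

**Relaxed examples.** For $(\beta,\alpha\psi,\epsilon)=(\frac65,\frac57,\frac15)$, part (b) gives $\delta\approx0.522$, while $\rho_0=0.5$.

For $(\beta,\alpha\psi,\epsilon)=(\frac45,\frac53,\frac25)$, again $\rho_0=0.5$, and $0.535<\delta\le0.54$. The lower bound follows from $\Gamma(0.535)<0$. The upper bound follows from Lemma III.3 with $\rho=0.54$ and $\Pi=0.047(1-s)$.

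## V. Conclusion

For strongly convex data terms and denoisers with Lipschitz residual, we determined the worst-case linear rate of PnP-ADMM in its convergent regime, both without relaxation and with over-relaxation satisfying $\varphi(a)\le\varphi(b)$. For under-relaxation, we determined exactly when quadratic data terms are the worst case.

Two cases are only bracketed by our bounds. The first is $\beta<1$ when (5) fails. The second is $\beta>1$ when $\varphi(b)<\varphi(a)<(1+\epsilon)/(1+2\epsilon)$. The exact rate in these cases remains open.
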